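# A short analysis of normalized stochastic proximal approximation methods under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Wang, Xu and Zhang stated eight sample complexity theorems for normalized stochastic proximal methods that minimize a nested function plus a convex regularizer under heavy-tailed noise. We derive all eight complexity results from three short lemmas. The main idea is to measure progress by the optimal value of the exact proximal subproblem instead of the objective. One deterministic descent inequality then covers smooth and nonsmooth outer functions, and one error recursion covers all four estimators. The argument also closes a gap in the original proof for mini-batch sampling with decaying parameters. The printed statements need three corrections, none of which changes a complexity order, and we give a counterexample for each.

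**Keywords:** Heavy-tailed Noise, Stochastic Composite Optimization, Normalization, Forward-backward Envelope, Variance Reduction

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(G(x))+r(x),\qquad G(x)=\mathbb E[g(x;\xi)]\in\mathbb R^m, \tag{P}$$

where $G$ is smooth and $r$ is convex. The outer function is of one of two types.

- Case I: $f$ has a Lipschitz gradient and need not be convex.
- Case II: $f$ is convex and need not be differentiable.

The map $G$ and its Jacobian $\nabla G\in\mathbb R^{m\times n}$ are known only through samples, whose variance may be infinite.

**Assumption 1** *The samples $g(x;\xi)$ and $\nabla g(x;\xi)$ have means $G(x)$ and $\nabla G(x)$. For some $p\in(1,2]$, some $V_g,V_J>0$ and all $x$,*

$$\mathbb E\|g(x;\xi)-G(x)\|^p\le V_g^p,\qquad \mathbb E\|\nabla g(x;\xi)-\nabla G(x)\|_F^p\le V_J^p.$$

Han, Wang, Xu and Zhang [11] proposed four normalized stochastic proximal approximation (NSPA) methods for (P). Their main result, stated as Theorems 1–8, is the set of bounds in Table 1. We give a simpler proof and keep their theorem numbers.

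### 1.1 Related Work

The NSPA step comes from Zhang and Xiao [17], and the variance-reduced estimators are STORM [6] and SPIDER [8]. The only earlier analysis of Table 1 that we know is that of [11]. It has fourteen lemmas, four of them imported from [10, 13, 17]. It proves separate descent inequalities for $\Psi$ in the two cases and a separate error bound for each estimator. Chayti and Fakhouri [3] treat a related problem on a compact set, with a Frank–Wolfe method and a different stationarity measure.

Our merit function is not new. In Case I it is the forward-backward envelope of Patrinos and Bemporad [15]. In Case II it is the value function of Bolte and Pauwels [2, 16]. In stochastic optimization, the Moreau envelope plays a similar role in [7] and, for clipped steps, in [14]. A subproblem value also enters the merit function of [9]. Zhu, Xu and Ji [19] observed that the NSPA step amounts to clipping the gradient mapping.

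The other ingredients also have precedents. Lemma 1 is modelled on the descent inequality of Cutkosky and Mehta [5] for normalized SGD. The perturbation estimate in Lemma 2 is a variant of [18, Lemma 2]. Lemma 3 combines the splitting into noise and drift of [5, 13] with a one-step recursion for the $p$-th moment, as in [12]. Lemma 4 is the von Bahr–Esseen inequality [1] with its classical proof, and Lemma 5(a) is a form of Chung's lemma [4]. All five lemmas are proved here.

### 1.2 Contributions

- We prove one descent inequality for both cases. It holds for arbitrary trial points, so its proof never examines the stochastic subproblem.
- We treat the four estimators as one recursion. Each theorem then follows by substituting its parameters.
- We prove Theorem 6 for all $p\in(1,2]$. In [11, Appendix C.3], a term of order $T^{-(3p-4)/(2p)}$ is recorded as $T^{-(5p-4)/(2p)}$. That argument gives the stated rate only for $p=2$, and no convergence for $p\le4/3$. The term does not arise in our proof.

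Table 1: Sample complexities. Paired entries count function values and Jacobians.

| Case | Method | Constant parameters | Decaying parameters | Theorems |
|---|---|---|---|---|
| I | NSPA-PM | $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ | $\widetilde{\mathcal O}(\epsilon^{-\frac{2p}{p-1}})$ | 1, 2 |
| I | NSPA-ST | $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$ | $\widetilde{\mathcal O}(\epsilon^{-\frac{3p}{2p-2}})$ | 3, 4 |
| II | NSPA-B | $\mathcal O(\epsilon^{-\frac{4p-2}{p-1}})$; $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ | $\widetilde{\mathcal O}(\epsilon^{-\frac{3p}{p-1}})$; $\widetilde{\mathcal O}(\epsilon^{-\frac{2p}{p-1}})$ | 5, 6 |
| II | NSPA-SP | $\mathcal O(\epsilon^{-\frac{3p-1}{p-1}})$; $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$ | $\widetilde{\mathcal O}(\epsilon^{-\frac{p(3p-1)}{2(p-1)^2}})$; $\widetilde{\mathcal O}(\epsilon^{-\frac{3p}{2p-2}})$ | 7, 8 |

The algorithms, parameters and stationarity measure are those of [11], with three corrections.

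1. *Matrix norm.* Reference [11] declares the spectral norm but applies a Euclidean moment inequality to Jacobians. We measure Jacobian noise in the Frobenius norm. Under the spectral reading, multiply $V_J$ and the constant $K_J$ below by $\sqrt{\min\{m,n\}}$. Table 1 therefore holds under exactly the assumptions of [11].
2. *Interchanged constants.* In Theorem 1, the products $\ell_fL_G$ and $\ell_G^2L_f$ must trade places.
3. *First batch.* Theorems 1 and 3 need a second lower bound on $T$, of no larger order, to absorb the error of the first batch.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm, which is the Euclidean norm on vectors. Throughout, $q:=(p-1)/p\in(0,\frac12]$ and $\epsilon\in(0,1]$. The symbol $\mathcal O$ hides problem constants, and $\widetilde{\mathcal O}$ also hides logarithms. Sample counts refer to the least $T\ge1$ for which the theorem guarantees accuracy $\epsilon$.

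### 1.4 Outline

Section 2 describes the methods and states the three lemmas. Sections 3 and 4 treat Cases I and II, and Section 5 concludes. Appendices A–D contain the complete proofs. Appendix E, which those proofs do not use, compares constants with [11] and gives the counterexamples.

## 2 Normalized stochastic proximal approximation methods

### 2.1 Preliminaries

Assumptions 1–3 are always in force. Assumption 4 is used only for variance reduction, and Assumption 5 only in Case I. All constants are positive.

**Assumption 2** *$\Psi^*:=\inf\Psi>-\infty$.*

**Assumption 3** *The maps $f$, $G$ and $\nabla G$ are Lipschitz with constants $\ell_f$, $\ell_G$ and $L_G$. The function $r$ is proper, closed and convex.*

**Assumption 4** *For $(h,H,K)=(g,G,K_g)$ and $(h,H,K)=(\nabla g,\nabla G,K_J)$, and all $x,y$,*

$$\mathbb E\|h(x;\xi)-h(y;\xi)-H(x)+H(y)\|_F^p\le K^p\|x-y\|^p.$$

**Assumption 5** *The gradient $\nabla f$ exists and is $L_f$-Lipschitz.*

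By Minkowski's inequality, Assumption 4 of [11] implies ours with $K_g=\ell_g+\ell_G$ and $K_J=L_g+L_G$, subject to the norm convention above.

Put $\Phi=f\circ G$. Define a constant $L$ and a convex model $F_x$ of $\Phi$ by

$$\begin{aligned}
&\text{(Case I)}&& L=\ell_G^2L_f+\ell_fL_G,&& F_x(z)=f(G(x))+\langle\nabla G(x)^\top\nabla f(G(x)),z-x\rangle,\\
&\text{(Case II)}&& L=\ell_fL_G,&& F_x(z)=f\big(G(x)+\nabla G(x)(z-x)\big).
\end{aligned}$$

In Case I, the chain rule shows that $\nabla\Phi$ is $L$-Lipschitz. In both cases let $\mu=1/(2L)$ and

$$E(x):=\min_z\big\{F_x(z)+r(z)+L\|z-x\|^2\big\}. \tag{1}$$

With $\hat x$ the minimizer, the stationarity measure is $\mathcal G(x):=(x-\hat x)/\mu$. A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G(\bar x)\|\le\epsilon$.

### 2.2 The generic algorithm framework

**Algorithm 1 (NSPA).** Choose $x_1\in\operatorname{dom}r$ and thresholds $\rho_t>0$. For $t=1,\dots,N$:

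1. Form estimates $\tilde g_t$ and $\tilde J_t$ of $G(x_t)$ and $\nabla G(x_t)$ by (3) below.
2. Let $\tilde x_{t+1}$ solve (1) at $x_t$ with these estimates in place of $G(x_t)$ and $\nabla G(x_t)$.
3. With $v_t=(x_t-\tilde x_{t+1})/\mu$, set

$$x_{t+1}=x_t-\mu\kappa_tv_t,\qquad \kappa_t=\min\{1,\rho_t/\|v_t\|\}. \tag{2}$$

Return $\bar x=x_R$, where $R$ is drawn independently with $\Pr(R=t)$ proportional to $\rho_t$.

Thus $\|x_{t+1}-x_t\|\le\mu\rho_t$. We handle the two estimates together through the following dictionary. A formula in these symbols applies to each row, and subscripts $g,J$ single out a row.

| | $H$ | $h$ | $\tilde h_t$ | $V$ | $K$ | $\ell$ | $w$ (Case I) |
|---|---|---|---|---|---|---|---|
| value | $G$ | $g$ | $\tilde g_t$ | $V_g$ | $K_g$ | $\ell_G$ | $\ell_GL_f$ |
| Jacobian | $\nabla G$ | $\nabla g$ | $\tilde J_t$ | $V_J$ | $K_J$ | $L_G$ | $\ell_f$ |

Sums involving $w$ run over the two rows. For example, $\sum w\ell=L$.

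Each row has its own weights $\beta_t\in[0,1]$, with $\beta_1=1$, and its own batch sizes $B_t$. Given a switch $\nu\in\{0,1\}$ and fresh independent samples $\xi_t^i$, the estimate is

$$\tilde h_t=(1-\beta_t)\tilde h_{t-1}+\frac1{B_t}\sum_{i=1}^{B_t}\Big[\beta_th(x_t;\xi_t^i)+\nu(1-\beta_t)\big(h(x_t;\xi_t^i)-h(x_{t-1};\xi_t^i)\big)\Big]. \tag{3}$$

Quantities with index $0$ are multiplied by $1-\beta_1=0$ and play no role. The four methods are as follows.

- NSPA-PM has $\nu=0$ and $N=T$.
- NSPA-ST has $\nu=1$ and $N=T$.
- NSPA-B has $\nu=0$, $\beta_t\equiv1$ and $N=T$.
- NSPA-SP has $\nu=1$ and runs $T$ epochs, with the threshold constant within each epoch. The first step of an epoch has $(\beta_t,B_t)=(1,B)$, and the others have $(\beta_t,B_t)=(0,S)$.

### 2.3 Descent and estimation errors

Let $\Delta=\Psi(x_1)-\Psi^*$, $u_t=\mathcal G(x_t)$ and $M_t=\max\{\|u_t\|,\|v_t\|\}$.

**Lemma 1** *For arbitrary vectors $v_t$, the iteration (2) satisfies*

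$$\sum_{t=1}^N\rho_tM_t\le4L\Delta+\sum_{t=1}^N\Big(\frac{\rho_t^2}2+4\rho_t\|u_t-v_t\|\Big).$$

To express this through the estimation errors, put

$$A=\frac{4L\Delta+\frac12\sum_t\rho_t^2}{\sum_t\rho_t},\qquad \delta=\mathbb E\|\tilde h_R-H(x_R)\|,\qquad P=\ell_f^2L_G\,\delta_g,\qquad Q=\ell_f\,\delta_J.$$

**Lemma 2** *The output of Algorithm 1 satisfies*

$$\text{(Case I)}\qquad \mathbb E\|\mathcal G(\bar x)\|\le A+4\sum w\delta, \tag{4}$$

$$\text{(Case II)}\qquad \mathbb E\|\mathcal G(\bar x)\|\le\tfrac65\big(A+8\sqrt P+48Q\big). \tag{5}$$

**Lemma 3** *Suppose Assumption 4 holds if $\nu=1$. Then $\mathbb E\|\tilde h_t-H(x_t)\|\le2a_t^{1/p}+d_t$, where*

$$\begin{aligned}
a_t&=(1-\beta_t)a_{t-1}+B_t^{1-p}\big(\beta_tV+\nu(1-\beta_t)K\mu\rho_{t-1}\big)^p,\\
d_t&=(1-\beta_t)\big(d_{t-1}+(1-\nu)\ell\mu\rho_{t-1}\big).
\end{aligned}$$

## 3 The smooth case

Assumption 5 holds in this section. *Constant parameters* means $\rho_t=\rho=\epsilon^c$, $B_t=B$, $\beta_t=\beta$ for $t\ge2$, and

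$$T\ge32L\Delta\,\epsilon^{-c-1},\qquad T\ge8\min\{\beta_g,\beta_J\}^{-1-q}. \tag{6}$$

### 3.1 NSPA-PM method

**Theorem 1** *Let $1\le c\le\frac{2p-1}{p-1}$ and $\beta^\circ=20w\ell\epsilon^{c-1}/L$. With the constant parameters*

$$\beta=\min\{1,\beta^\circ\},\qquad B=\big\lceil\beta^\circ(80wV/\epsilon)^{1/q}\big\rceil,$$

*NSPA-PM returns an $\epsilon$-stationary point. The sample complexity is $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$.*

**Theorem 2** *Let $T\ge3$, $\rho_t=t^{-3/4}$, $\beta_t=t^{-1/2}$ and $B_t=1$. Then NSPA-PM satisfies*

$$\mathbb E\|\mathcal G(\bar x)\|\le\Big(4L\Delta+7+32\sum wV\Big)\frac{\log T}{T^{q/2}}.$$

*The sample complexity is $\widetilde{\mathcal O}(\epsilon^{-\frac{2p}{p-1}})$.*

### 3.2 NSPA-ST method

**Theorem 3** *Suppose Assumption 4 holds. Let $1\le c\le\frac p{p-1}$ and $W=\max\{V,2K/L\}$. With the constant parameters*

$$\beta=\epsilon^c,\qquad B=\big\lceil\beta(80wW/\epsilon)^{1/q}\big\rceil,$$

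*NSPA-ST returns an $\epsilon$-stationary point. The sample complexity is $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$.*

**Theorem 4** *Suppose Assumption 4 holds. Let $T\ge3$, $\rho_t=\beta_t=t^{-2/3}$ and $B_t=1$. Then NSPA-ST satisfies*

$$\mathbb E\|\mathcal G(\bar x)\|\le\Big(4L\Delta+1+48\sum w(V+\mu K)\Big)\frac{\log T}{T^{2q/3}}.$$

*The sample complexity is $\widetilde{\mathcal O}(\epsilon^{-\frac{3p}{2p-2}})$.*

## 4 The nonsmooth case

Now $f$ is convex and $L=\ell_fL_G$.

### 4.1 NSPA-B method

**Theorem 5** *Let $\rho_t=\epsilon$, $T\ge384L\Delta\epsilon^{-2}$, and*

$$B_g=\big\lceil(64\ell_f\sqrt{2L_GV_g}/\epsilon)^{2/q}\big\rceil,\qquad B_J=\big\lceil(512\ell_fV_J/\epsilon)^{1/q}\big\rceil.$$

*Then NSPA-B returns an $\epsilon$-stationary point. The sample complexities are $\mathcal O(\epsilon^{-\frac{4p-2}{p-1}})$ and $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$.*

**Theorem 6** *Let $T\ge3$, $\rho_t=t^{-1/2}$, $B_g=\lceil bT^2\rceil$ and $B_J=\lceil bT\rceil$, where $b>0$. Put $P_0=2\ell_f^2L_GV_gb^{-q}$ and $Q_0=2\ell_fV_Jb^{-q}$. Then NSPA-B satisfies*

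$$\mathbb E\|\mathcal G(\bar x)\|\le\frac65\Big(\frac{4L\Delta+\log T}{\sqrt T}+\frac{8\sqrt{P_0}+48Q_0}{T^q}\Big).$$

*The sample complexities are $\widetilde{\mathcal O}(\epsilon^{-\frac{3p}{p-1}})$ and $\widetilde{\mathcal O}(\epsilon^{-\frac{2p}{p-1}})$.*

### 4.2 NSPA-SP method

**Theorem 7** *Suppose Assumption 4 holds. Take $T\ge672L\Delta/\epsilon$ epochs of length $\lceil1/\epsilon\rceil$, with $\rho_t=\epsilon$ and*

$$\begin{aligned}
B_g&=\big\lceil(112\ell_f\sqrt{2L_GV_g}/\epsilon)^{2/q}\big\rceil,& B_J&=\big\lceil(896\ell_fV_J/\epsilon)^{1/q}\big\rceil,\\
S_g&=\big\lceil\epsilon\,(224\sqrt{\ell_fK_g}/\epsilon)^{2/q}\big\rceil,& S_J&=\big\lceil\epsilon\,(1792K_J/(L_G\epsilon))^{1/q}\big\rceil.
\end{aligned}$$

*Then NSPA-SP returns an $\epsilon$-stationary point. The sample complexities are $\mathcal O(\epsilon^{-\frac{3p-1}{p-1}})$ and $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$.*

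**Theorem 8** *Suppose Assumption 4 holds. Take $T\ge3$ epochs, where epoch $k$ has length $k$ and threshold $1/k$. For $b,s>0$ let*

$$B_g=\lceil bT^{2/q}\rceil,\qquad B_J=\lceil bT^2\rceil,\qquad S_g=\lceil sT^{2/q-1}\rceil,\qquad S_J=\lceil sT\rceil.$$

*Put $P_1=P_0+p\ell_fK_gs^{-q}$ and $Q_1=Q_0+pK_Js^{-q}/L_G$. Then NSPA-SP satisfies*

$$\mathbb E\|\mathcal G(\bar x)\|\le\frac65\Big(\frac{4L\Delta+\log T+8\sqrt{P_1}}T+\frac{48Q_1}{T^{2q}}\Big).$$

*The sample complexities are $\widetilde{\mathcal O}(\epsilon^{-\frac{p(3p-1)}{2(p-1)^2}})$ and $\widetilde{\mathcal O}(\epsilon^{-\frac{3p}{2p-2}})$.*

For $p<2$, the leading terms in Theorems 6 and 8 contain no logarithm, so $\widetilde{\mathcal O}$ improves to $\mathcal O$ there.

## 5 Conclusions and discussions

The NSPA methods are clipped steps along an approximation of $\mathcal G$, and the envelope $E$ measures their progress. In Lemma 1, every error is multiplied by the threshold $\rho_t$. The Case II descent inequality of [11] instead charges the full error in $\tilde g_t$ at each step, however short the step is.

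This difference also bears on the question in [11, Section 6] of whether Case II admits small batches. Under Assumption 4, take $\nu=1$, $B=1$, $\rho=\beta=\epsilon^{2/q}$ and $N=\lceil1/(\beta\epsilon)\rceil$. By (10) below, both expected errors at step $t$ are $\mathcal O((1-\beta/2)^{t-1}+\epsilon^2)$. These errors and their square roots have averages $\mathcal O(\epsilon)$, and $A=\mathcal O(\epsilon)$. The proof of (5) uses only these averages. Hence single samples reach accuracy $\mathcal O(\epsilon)$ in $\mathcal O(\epsilon^{-\frac{3p-1}{p-1}})$ steps.

## A Technical Lemmas

**Lemma 4** *Let $X,Y$ be random vectors in a Euclidean space with finite $p$-th moments and $\mathbb E[X\mid Y]=0$. Then $\mathbb E\|Y+X\|^p\le\mathbb E\|Y\|^p+2\mathbb E\|X\|^p$.*

*Proof.* The parallelogram law and the concavity and subadditivity of $s\mapsto s^{p/2}$ give

$$\|Y+X\|^p+\|Y-X\|^p\le2(\|Y\|^2+\|X\|^2)^{p/2}\le2\|Y\|^p+2\|X\|^p.$$

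Take expectations, and note that $\mathbb E\|Y-X\|^p\ge\mathbb E\|Y\|^p$ by the conditional Jensen inequality. □

**Lemma 5** *(a) Let $1/t\le\beta_t\le1$, $0\le\alpha<1$ and $C\ge0$. If $s_t\le(1-\beta_t)s_{t-1}+C\beta_tt^{-\alpha}$ for $t\ge1$, then $s_t\le Ct^{-\alpha}/(1-\alpha)$.*

*(b) Let $N=T\ge3$, $\rho_t=t^{-\theta}$ and $0\le\alpha\le1-\theta\le\frac12$. Then $\mathbb E[R^{-\alpha}]\le2T^{-\alpha}\log T$ and $A\le(4L\Delta+\log T)T^{-\alpha}$.*

*Proof.* (a) Since $\beta_1=1$, we have $s_1\le C$. For $t\ge2$, the bound $1-\beta_t\le(t-1)/t$ and concavity give

$$(1-\beta_t)(t-1)^{-\alpha}\le(1-\beta_t)^{1-\alpha}t^{-\alpha}\le\big(1-(1-\alpha)\beta_t\big)t^{-\alpha},$$

which is the induction step.

(b) Use $\sum_t\rho_t\ge T^{1-\theta}$, $t^{-\theta-\alpha}\le T^{1-\theta-\alpha}/t$ and $\sum_{t\le T}1/t\le2\log T$. For $A$, use also $\rho_t\le t^{-\alpha}$. □

## B Proofs in Section 2

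### B.1 Proof of Lemma 1

*Proof.* The linearizations of a smooth map $H$ at $y$ and at $x$, evaluated at $z$, differ by

$$[H(y)-H(x)-\nabla H(x)(y-x)]+[\nabla H(y)-\nabla H(x)](z-y).$$

Apply this to $\Phi$ in Case I. In Case II, apply it to $G$ and use that $f$ is $\ell_f$-Lipschitz. In both cases,

$$F_y(z)\le F_x(z)+\tfrac L2\|y-x\|^2+L\|y-x\|\,\|z-y\|. \tag{7}$$

Taking $y=z$ in (7) shows that $E\ge\Psi^*$. Taking $z=x$ in (1) shows that $E\le\Psi$.

Fix $t$ and drop the index. Let $y=x-\mu\kappa v$ be the next iterate, and put $\omega=\kappa\|v\|=\min\{\|v\|,\rho\}$. Use $\hat x=x-\mu u$ as a test point in the definition of $E(y)$. By (7),

$$E(y)-E(x)\le\tfrac L2\|y-x\|^2+L\|y-x\|\,\|\hat x-y\|+L\big(\|\hat x-y\|^2-\|\hat x-x\|^2\big).$$

Since $L\mu^2=1/(4L)$, this reads

$$4L\big(E(x)-E(y)\big)\ge2\langle u,\kappa v\rangle-\omega\|u-\kappa v\|-\tfrac32\omega^2.$$

The right side is $3\rho$-Lipschitz in $u$. At $u=v$ it equals $\omega\|v\|-\omega^2/2$, which is at least $\rho\|v\|-\rho^2/2$. Therefore

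$$\rho\|v\|\le4L\big(E(x)-E(y)\big)+\rho^2/2+3\rho\|u-v\|.$$

Now use $M\le\|v\|+\|u-v\|$, sum over $t$, and note that $E(x_1)-E(x_{N+1})\le\Delta$. □

### B.2 Proof of Lemma 2

*Proof.* Drop the index $t$, and write $J=\nabla G(x)$, $e=\tilde g-G(x)$ and $Z=\tilde J-J$. The optimality conditions of the exact and sampled subproblems are

$$u-J^\top y\in\partial r(x-\mu u),\qquad v-\tilde J^\top\tilde y\in\partial r(x-\mu v).$$

In Case I, $y=\nabla f(G(x))$ and $\tilde y=\nabla f(\tilde g)$. In Case II, $y\in\partial f(G(x)-\mu Ju)$ and $\tilde y\in\partial f(\tilde g-\mu\tilde Jv)$. In both cases $\|y\|,\|\tilde y\|\le\ell_f$, and monotonicity of $\partial r$ gives

$$\|u-v\|^2\le\langle\tilde J^\top\tilde y-J^\top y,\,v-u\rangle. \tag{8}$$

In Case I it follows that

$$\|u-v\|\le\|Z^\top\tilde y+J^\top(\tilde y-y)\|\le\ell_f\|Z\|+\ell_GL_f\|e\|.$$

Insert this in Lemma 1, divide by $\sum_t\rho_t$ and take expectations to obtain (4).

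In Case II, monotonicity of $\partial f$ gives $0\le\langle\tilde y-y,\,2Le+Ju-\tilde Jv\rangle$. Adding this to (8) yields

$$\|u-v\|^2\le2L\langle\tilde y-y,e\rangle+\langle y,Zv\rangle-\langle\tilde y,Zu\rangle\le4\ell_f^2L_G\|e\|+\zeta M, \tag{9}$$

where $\zeta=2\ell_f\|Z\|$. Since $\sqrt{\zeta M}\le6\zeta+M/24$,

$$4\|u-v\|\le8\ell_f\sqrt{L_G\|e\|}+24\zeta+M/6.$$

Insert this in Lemma 1 and move the terms $\rho_tM_t/6$ to the left. Dividing by $\frac56\sum_t\rho_t$, taking expectations and applying Jensen's inequality to the square root gives (5). □

### B.3 Proof of Lemma 3

*Proof.* Let $X_t^i$ be the bracket in (3) with $h$ replaced by $h-H$. Then $\tilde h_t-H(x_t)=Y_t+U_t$, where the noise $Y_t$ and the drift $U_t$ obey

$$Y_t=(1-\beta_t)Y_{t-1}+\frac1{B_t}\sum_iX_t^i,\qquad U_t=(1-\beta_t)\big(U_{t-1}+(1-\nu)(H(x_{t-1})-H(x_t))\big).$$

Since $\|x_t-x_{t-1}\|\le\mu\rho_{t-1}$, induction gives $\|U_t\|\le d_t$.

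Each $X_t^i$ has mean zero given all earlier samples, and Minkowski's inequality gives

$$(\mathbb E\|X_t^i\|_F^p)^{1/p}\le\beta_tV+\nu(1-\beta_t)K\mu\rho_{t-1}.$$

Add the terms $X_t^i/B_t$ one at a time, applying Lemma 4 each time. As $(1-\beta_t)^p\le1-\beta_t$, induction gives $\mathbb E\|Y_t\|_F^p\le2a_t$. Hence $\mathbb E\|Y_t\|\le2a_t^{1/p}$. □

## C Proofs in Section 3

### C.1 Proofs of Theorems 1 and 3

*Proof.* With constant parameters, the recursions of Lemma 3 are geometric:

$$a_t\le B^{1-p}\Big[(1-\beta)^{t-1}V^p+\beta^{p-1}\Big(V+\frac{\nu K\mu\rho}\beta\Big)^p\Big],\qquad d_t\le d:=(1-\nu)(1-\beta)\frac{\ell\mu\rho}\beta.$$

Since $(1-\beta)^{1/p}\le1-\beta/2$,

$$\mathbb E\|\tilde h_t-H(x_t)\|\le2VB^{-q}(1-\beta/2)^{t-1}+2(\beta/B)^q(V+\nu K\mu\rho/\beta)+d. \tag{10}$$

The first term has average at most $4VB^{-q}/(\beta T)$. Thus (6) gives

$$A\le\frac\epsilon8+\frac\rho2,\qquad \delta\le(\beta/B)^q\Big(\frac52V+\frac{2\nu K\mu\rho}\beta\Big)+d. \tag{11}$$

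In Theorem 1, $(\beta/B)^q\le\epsilon/(80wV)$, so $4w\delta\le\epsilon/8+(1-\beta)\epsilon/10$. Moreover $\sum w\ell=L$ implies $\beta_g+\beta_J\ge\min\{1,20\rho/\epsilon\}\ge\rho/\epsilon$. By (4) and $\rho\le\epsilon$,

$$\mathbb E\|\mathcal G(\bar x)\|\le\frac\epsilon8+\frac\rho2+\frac\epsilon4+\frac{2\epsilon-\rho}{10}\le\frac{39}{40}\epsilon.$$

Because $(c-1)q\le1$, we have $\beta^{-1-q}=\mathcal O(\epsilon^{-c})$ and $B=\mathcal O(\epsilon^{c-1-1/q})$. So $T=\mathcal O(\epsilon^{-c-1})$ and $TB=\mathcal O(\epsilon^{-2-1/q})$.

In Theorem 3, $d=0$, $\rho=\beta$ and $2K\mu\le W/2$. Hence $4w\delta\le12wW(\beta/B)^q\le3\epsilon/20$, and (4) gives

$$\mathbb E\|\mathcal G(\bar x)\|\le\Big(\frac18+\frac12+\frac3{10}\Big)\epsilon<\epsilon.$$

Because $cq\le1$, we have $\beta^{-1-q}\le\epsilon^{-c-1}$ and $B=\mathcal O(\epsilon^{c-1/q})$. So $TB=\mathcal O(\epsilon^{-1-1/q})$. □

### C.2 Proofs of Theorems 2 and 4

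*Proof.* In both schedules $\beta_t\ge1/t$, and hence $(1-\beta_t)\rho_{t-1}\le\rho_t$. Apply Lemma 5(a) to the recursions of Lemma 3.

In Theorem 2 it gives $a_t\le2V^pt^{-(p-1)/2}$ and $d_t\le\frac43\ell\mu t^{-1/4}$. Since $q/2\le1/4$,

$$\mathbb E\|\tilde h_t-H(x_t)\|\le\Big(4V+\frac{2\ell}{3L}\Big)t^{-q/2}.$$

In Theorem 4 it gives $a_t\le3(V+\mu K)^pt^{-2(p-1)/3}$, while $d_t=0$. Thus

$$\mathbb E\|\tilde h_t-H(x_t)\|\le6(V+\mu K)t^{-2q/3}.$$

The stated bounds follow from (4) and Lemma 5(b), with $\alpha=q/2$ and $\alpha=2q/3$ respectively. Each step draws two samples, and $T=\widetilde{\mathcal O}(\epsilon^{-1/\alpha})$ steps suffice. □

## D Proofs in Section 4

Regard NSPA-B as having epochs of length one. In an epoch of length $\tau$ with threshold $\rho$, the recursions of Lemma 3 give $d_t=0$ and

$$a_t\le B^{1-p}V^p+(\tau-1)S^{1-p}(K\mu\rho)^p.$$

Let $\lambda$ be the expectation of $\rho(\tau-1)^{1/p}$ for the epoch containing $R$. Since $2\mu=1/(\ell_fL_G)$,

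$$P\le2\ell_f^2L_GV_gB_g^{-q}+\lambda\ell_fK_gS_g^{-q},\qquad Q\le2\ell_fV_JB_J^{-q}+\lambda K_JS_J^{-q}/L_G. \tag{12}$$

For NSPA-B, the terms containing $K$ and $S$ are absent.

### D.1 Proofs of Theorems 5 and 7

*Proof.* In both theorems $A\le\epsilon/96+\epsilon/2$. In Theorem 5, (12) gives $P\le(\epsilon/64)^2$ and $Q\le\epsilon/256$. In Theorem 7 we have $\lambda\le\epsilon^q$, and the same bounds hold:

$$P\le\frac{\epsilon^2}{112^2}+\frac{\epsilon^2}{224^2}\le\frac{\epsilon^2}{64^2},\qquad Q\le\frac\epsilon{448}+\frac\epsilon{1792}\le\frac\epsilon{256}.$$

By (5),

$$\mathbb E\|\mathcal G(\bar x)\|\le\frac65\Big(\frac{49}{96}+\frac18+\frac3{16}\Big)\epsilon=\frac{79}{80}\epsilon.$$

An epoch uses $\mathcal O(\epsilon^{-2/q})$ values and $\mathcal O(\epsilon^{-1/q})$ Jacobians. There are $\mathcal O(\epsilon^{-2})$ epochs in Theorem 5 and $\mathcal O(\epsilon^{-1})$ in Theorem 7. □

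### D.2 Proofs of Theorems 6 and 8

*Proof.* In Theorem 6, Lemma 5(b) and (12) give

$$A\le(4L\Delta+\log T)/\sqrt T,\qquad P\le P_0T^{-2q},\qquad Q\le Q_0T^{-q}.$$

Apply (5). The sample counts are $\mathcal O(T^3)$ and $\mathcal O(T^2)$, with $T=\widetilde{\mathcal O}(\epsilon^{-1/q})$.

In Theorem 8, the thresholds in each epoch sum to one. Hence $\lambda\le T^{-1}\sum_{k\le T}k^{-q}\le pT^{-q}$, and

$$A\le(4L\Delta+\log T)/T,\qquad P\le P_1T^{-2},\qquad Q\le Q_1T^{-2q}.$$

Apply (5) again. The sample counts are at most $TB+T^2S$, that is, $\mathcal O(T^{1+2/q})$ and $\mathcal O(T^3)$, with $T=\widetilde{\mathcal O}(\epsilon^{-1/(2q)})$. □

## E Additional comparisons with the original statements

### E.1 Constants for decaying parameters

Theorems 2 and 4 of [11] contain an unspecified constant $D$. Pair each weight $w$ with the $V$, $K$ and $\ell$ of its own row, as Lemmas 1–3 of [11] require. The constants there then read

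$$8L\Delta+20D\sum wV+5D+\tfrac34\qquad\text{and}\qquad 8L\Delta+20D\sum w(V+4\mu K)+1.$$

Our bounds imply these with $D=3$.

Theorems 6 and 8 of [11] assert the bounds $\Delta_3T^{-q}\log T$ and $\Delta_4T^{-2q}\log T$. Put

$$C_i=24L\Delta+4\sqrt{P_i}+48P_i+16Q_i+\tfrac32.$$

Then $\Delta_3=C_0$. Also $\Delta_4\ge C_1$, once we delete from its $L_g$ term a factor $\ell_f$ that is absent from the preceding display in [11]. For $T\ge37$ we have $\log T\ge3.6$, and our bounds imply theirs term by term.

For completeness, we recover the same numerical constants for $3\le T\le36$ by following $\Psi$, as in [11]. Use the notation of Appendix B. Strong convexity shows that the sampled model plus $r$ decreases by at least $\mu\|v\|^2$ from $x$ to $\tilde x$. Thus $F_x+r$ decreases by at least $\mu\|v\|^2-2\ell_f\|e\|-\mu\ell_f\|Z\|\|v\|$. Convexity, (7) and $\omega\|v\|-\omega^2/4\ge\rho\|v\|-\rho^2/3$ give

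$$2L\big(\Psi(x_t)-\Psi(x_{t+1})\big)\ge\rho\|v\|-\rho^2/3-4\ell_f^2L_G\|e\|-\rho\ell_f\|Z\|.$$

The first inequality in (9) gives $\|u-v\|^2\le4\ell_f^2L_G\|e\|+\ell_f\|Z\|(2\|v\|+\|u-v\|)$. Hence $\|u\|\le\frac32\|v\|+2\ell_f\sqrt{L_G\|e\|}+2\ell_f\|Z\|$. Summation yields

$$\mathbb E\|\mathcal G(\bar x)\|\le A+2\sqrt P+\tfrac72Q+6P/\min_t\rho_t.$$

The last term is at most $36P_0T^{-q}$ in Theorem 6 and $6P_1/T$ in Theorem 8. The bounds in D.2 now give the constants $C_0$ and $C_1$.

### E.2 The matrix norm

Theorems 5 and 6 hold for the spectral norm with no dimension factor. Indeed, (9) remains true with $\zeta=\|Z^\top y\|+\ell_f\|Zu\|/\|u\|$, where $0/0=0$. The vectors $u$ and $y$ depend only on $x_t$ if we take the multiplier $y$ of least norm. For NSPA-B the batch is fresh, so Lemma 4 applied to the vector averages $Z^\top y$ and $Zu$ gives $\mathbb E\zeta\le4\ell_fV_JB_J^{-q}$. This is the bound used above.

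Theorem 7 is false for the spectral norm with no dimension factor, as the next example shows. We do not decide whether the factor is needed in Theorems 1–4 and 8.

Let $p=2$, $G(x)=x$ and $L_G=1$, and let $r$ be the indicator of $[-1,1]^n$. Let $f$ be convex with $\ell_f=21\epsilon$ and equal to $\frac72\epsilon\|y\|^2$ for $\|y\|\le2$. Then $\mathcal G(x)=6\epsilon x$ at feasible points with $\|x\|\le2$. Set

$$g_i(x;\xi)=x_i+2\xi_i\psi(x_i),$$

where the $\xi_i$ are independent random signs. Here $\psi$ is smooth and compactly supported, with $|\psi'|\le1$ and $\psi(s)=s$ on $[-1,1]$.

The spectral constant is $V_J=2$, so $B_J$ depends on neither $n$ nor $\epsilon$. Throughout the first epoch, $\tilde J_t$ is a fixed diagonal matrix with independent entries $j_i$, each negative with some probability $\pi_0\in(0,\frac12)$. For $n=\lceil1/\pi_0\rceil$, exactly one entry is negative with probability at least $(1-\pi_0)^{1/\pi_0}\ge\frac14$.

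Start at $n^{-1/2}(1,\dots,1)$. Then $T=1$ is admissible for small $\epsilon$. The upper bounds $V_g,K_g$ may be chosen arbitrarily large, which sends the value errors to zero. By continuity it suffices to consider $\tilde g_t=x_t$.

On the event above, the trial point multiplies coordinate $i$ by $1-j_i/(j_i^2+6)$ and truncates it at $1$. Since $\mu\rho=1/42$, the trajectory does not depend on $\epsilon$. The exceptional coordinate tends to $1$ and the others do not grow, so $\|x_t\|\le\sqrt2$ throughout. The epoch length tends to infinity as $\epsilon\to0$, and therefore $\liminf\mathbb E\|\mathcal G(\bar x)\|/\epsilon\ge6/4>1$.

### E.3 The interchanged constants

Take $m=n=1$, $r=0$, $f(y)=y$ and $G(x)=-\cos x$, with an exact oracle. Let $x_1=\pi/2$, $\epsilon=\frac12$ and $c=1$. Any $L_f>0$ is admissible. As $L_f\to0$, the Jacobian momentum weight printed in [11, Theorem 1] tends to zero. For fixed $T$ we then have $\tilde J_t\to1$ and $x_t\to\pi/2-(t-1)/4$. For large $T$, the average of $|\mathcal G(x_t)|=|\sin x_t|$ along this limit is close to $2/\pi>\epsilon$.

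### E.4 The first batch

Keep $f$, $G$ and $r$ from E.3, with $L_f=1$ and $p=2$. Let $g(x;\xi)=-\cos x+\xi\sin x$ for a random sign $\xi$, and start at $x_1=0$. Then $\Delta=0$, so [11] allows every $T$. For the largest admissible $c$, the batch size $B_J$ does not depend on $\epsilon$. We condition on the event $\tilde J_1=1$, which has probability $2^{-B_J}$.

In Theorem 3 ($c=2$), $\tilde J_t$ changes by at most $4\epsilon^2$ per step while it lies in $[\frac12,\frac32]$. For $T=\lfloor1/(8\epsilon^2)\rfloor$ it stays there, so $x_t=-(t-1)\epsilon^2/4$. Hence $\mathbb E|\mathcal G(\bar x)|$ stays bounded away from zero as $\epsilon\to0$.

In Theorem 1 ($c=3$), take $T=\lfloor k/\epsilon^2\rfloor$ with $k$ fixed. We have $|x_t|\le k\epsilon/4$, and Kolmogorov's maximal inequality shows that $\max_{t\le T}|\tilde J_t-(1-10\epsilon^2)^{t-1}|\to0$ in probability. So $x_t=-(t-1)\epsilon^3/4$ for all $t\le T$, with conditional probability tending to one. Therefore $\liminf\mathbb E|\mathcal G(\bar x)|/\epsilon\ge2^{-B_J}k/8$, which exceeds $1$ for large $k$.
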